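# Word statistics, memory length and entropy of high-order bilinear Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the statistics of a symbolic sequence a bilinear Markov chain can reproduce. On an alphabet of $m\ge2$ letters, every strictly positive stationary distribution of $(L+1)$-words is reproduced exactly by an ergodic bilinear chain of higher order. For fixed $m$ and large $L$, the least order $N$ sufficient for all these distributions satisfies $\ln N=m^{L/2}$ up to a factor $O(\sqrt L)$. A doubly exponential order remains necessary for multilinear chains of any fixed degree. The constructed chains are strongly correlated at large distances. They show that, without a weakness assumption on the whole memory, correlation functions of order at most $L$ within an $(L+1)$-word give no better worst-case estimate of the conditional entropy $h_L$ of a bilinear chain than a constant does.

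---

Melnik and Usatenko [1] expressed the conditional entropy of a weakly correlated bilinear Markov chain through its pair and triple correlation functions. They also used the chain to generate sequences for which these two functions are prescribed approximately. To prescribe correlations of higher orders, they proposed raising the degree of the conditional probability function [2]. Here we show that degree two already controls correlations of all orders in any finite window, exactly and at any strength compatible with positive word probabilities. The price is a longer memory, for which we prove nearly matching upper and lower bounds. The construction also shows how far the entropy formula of [1] can be extended.

The closest rigorous work known to us is that of Goldstein, Kuna, Lebowitz and Speer [3]. They extend stationary word distributions to rings and observe that disjoint cycles of the de Bruijn graph force the ring length to be a multiple of all the cycle lengths. The degree of a generating chain plays no role there. We also use the rare-mutation limit of Fudenberg and Imhof [4]. Arbitrary stationary laws have been approximated by means of freely chosen state-dependent mutation rates [5] and by reaction networks [6]. In our problem there are no hidden states, one rule acts at every site, and each of its terms reads at most two symbols. The appendices contain the proofs of three auxiliary lemmas.

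## I. HIGH-ORDER MARKOV CHAINS

Let $\mathcal A=\{0,\dots,m-1\}$ with $m\ge2$, and write $a_i^j$ for the word $a_i,\dots,a_j$. A chain of order $N\ge1$ is a stationary sequence governed by a conditional probability distribution function (CPDF) $P(\alpha|a_{i-N}^{i-1})$. The chain has *degree* $d$ if, for each $\alpha$, the CPDF is a polynomial of degree at most $d$ in the Kronecker symbols $\delta(a_{i-r},\beta)$. Degrees one and two give the *additive* and *bilinear* chains.

A chain is *positive* if its CPDF never vanishes. Its stationary law is then unique, ergodic and continuous in the CPDF. Let $p_\alpha$ be the probability of the letter $\alpha$. Expanding a bilinear CPDF in the differences $\delta(a_{i-r},\beta)-p_\beta$ brings it to the form used in [1].

The conditional entropy $h_L$ is the entropy of $a_i$ given $a_{i-L}^{i-1}$, and $h=\lim_L h_L$ is the source entropy. The approximation derived in [1] is

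$$
h_L\simeq h_0-\frac1{2\ln2}\Bigg[\sum_{r=1}^L\sum_{\alpha\beta}\frac{C^2_{\beta\alpha}(r)}{p_\alpha p_\beta}+\sum_{r_1<r_2}^L\sum_{\alpha\beta\gamma}\frac{C^2_{\beta\gamma\alpha}(r_2,r_1)}{p_\alpha p_\beta p_\gamma}\Bigg]. \tag{1}
$$

The correlation functions $C$ are averages of products of the centered Kronecker symbols, and their arguments are distances from the last symbol. The hypothesis behind Eq. (1) is

$$
|P(\alpha|a_{i-N}^{i-1})-p_\alpha|\ll p_\alpha. \tag{2}
$$

## II. CORRELATION FUNCTIONS AND WORDS

Fix $L\ge1$. The *word law* of a chain is the distribution of $a_0^L$. It determines $h_0,\dots,h_L$ and all correlation functions whose sites lie in a window of $L+1$ symbols. Word laws belong to the polytope $\mathcal M_L$ of distributions on $\mathcal A^{L+1}$ whose first $L$ and last $L$ symbols have the same law.

We call $\pi\in\mathcal M_L$ positive if its least entry $\pi_{\min}$ is positive. Distances between laws are in total variation. Asymptotic statements refer to $L\to\infty$ at fixed $m$ and $d$.

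Let $g(n)$ be Landau's function, the largest least common multiple of positive integers with sum at most $n$. It satisfies $\ln g(n)\sim\sqrt{n\ln n}$ [7]. Let $Q=e^{O(L\ln L)}$ be the product of the first $2mL$ primes.

**Theorem 1.** *Every positive $\pi\in\mathcal M_L$ is the word law of a positive bilinear chain of order*

$$
N\le 2m^{3L+1}Q\,\min\{g(m^L),\,1/\pi_{\min}\}. \tag{3}
$$

*At this order, the source entropy of the chain can be made arbitrarily small.*

Degree one does not suffice. A positive binary additive chain with $p_0=p_1$ is invariant under the exchange of letters, so its odd correlation functions vanish whatever its order [8]. The example in Sec. V, with $m=L=2$ and $t>0$, is therefore out of its reach.

**Theorem 2.** *Fix $m\ge2$ and $d\ge2$. Put $\Lambda_2=b_m m^{L/2}$, with a suitable constant $b_m>0$, and $\Lambda_d=e^{L/(125d^2)}$ for $d\ge3$. For every large $L$ there is $\pi^*\in\mathcal M_L$ with the following property. If a chain of degree $d$ and order $N$ has word law within $\eta$ of $\pi^*$, then*

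$$
\ln N\ge\Lambda_d\qquad\text{or}\qquad (N+1)\eta>m^{-L}/8. \tag{4}
$$

Let $N_d(L,\eta)$ be the least order at which positive chains of degree $d$ reproduce every positive law in $\mathcal M_L$ within $\eta$. Applying Theorem 2 to positive laws tending to $\pi^*$, and using Theorem 1, we get

$$
b_m m^{L/2}\le \ln N_2(L,0)\le(1+o(1))\sqrt{L\ln m}\;m^{L/2}, \tag{5}
$$

and $\ln\ln N_d(L,0)=\Theta(L)$ for every fixed $d\ge2$.

Mixing a law with the uniform one, with weight $\eta$, makes $\pi_{\min}\ge\eta m^{-L-1}$. Hence the two theorems also give the cost of accuracy:

$$
\ln N_2(L,\eta)=\ln(1/\eta)+O(L\ln L),\qquad e^{-\Lambda_2}\le\eta\le1, \tag{6}
$$

uniformly in $\eta$. We have not closed the factor $\sqrt L$ in Eq. (5). At fixed $\eta$, Eq. (6) is only an upper bound.

The construction starts from a Gibbs measure on a ring of $T$ sites,

$$
\nu_\theta(w)\propto\exp\sum_{j\in\mathbb Z_T}\theta(w_j^{j+L}),\qquad w\in\mathcal A^{\mathbb Z_T}. \tag{7}
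$$

**Lemma 1.** *For every positive $\pi\in\mathcal M_L$ there is an integer $T$ with*
$$2L+1\le T\le2m^{3L+1}\min\{g(m^L),1/\pi_{\min}\}$$
*such that every $\pi'$ in some neighborhood of $\pi$ in $\mathcal M_L$ is the word law of a measure (7), with $\theta$ depending continuously on $\pi'$.*

The proof is in Appendix A.

## III. BILINEAR CHAIN WITH PRESCRIBED WORDS

We now prove Theorem 1. The sequence is divided into $T$ interleaved *tracks*, the residue classes modulo $T$. Most of the time each track is constant, so the sequence repeats a ring word $w$. A rare mutation occasionally takes over one track. The probability of this event will depend on all $2L$ neighboring tracks through a greatest common divisor, although the CPDF is only bilinear.

**Lags.** Take $T$ from Lemma 1, and put $N=TQ$ and
$$R=\{1,\dots,L\}\cup\{T-L,\dots,T-1\}.$$
When $a_i$ is generated, its own track and its *environment* are

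$$
y_s=a_{i-sT}\quad(1\le s\le Q),\qquad e=(a_{i-r})_{r\in R}.
$$

The environment contains the latest symbols of the $L$ neighboring tracks on each side.

Label the prime factors of $Q$ as $q_{r\beta}$, with $r\in R$ and $\beta\in\mathcal A$. For $u\in\mathcal A^R$ define

$$
s(r,\beta)=Q/q_{r\beta},\qquad D_u=\gcd_{r\in R}s(r,u_r)=\prod_{r\in R}\ \prod_{\beta\ne u_r}q_{r\beta}.
$$

The numbers $D_u$ are products of distinct sets of primes, all of the same size. Therefore

$$
2\le D_u<Q,\qquad D_e\text{ divides }D_u\iff e=u. \tag{8}
$$

**The chain without mutations.** Take parameters $\lambda_{u\alpha}\ge0$, where $u\in\mathcal A^R$ and $\alpha\ne0$, subject to $\sum_u\lambda_{u\alpha}\le1/2$. Each symbol is produced by one of two rules, chosen with equal probabilities.

*Copy.* Choose $r\in R$ uniformly and emit $y_{s(r,e_r)}$.

*Test.* If $y_1=0$, emit $0$. If $y_1=\alpha\ne0$, choose a partner: $y_{1+D_u}$ with probability $\lambda_{u\alpha}$, and $y_2$ with the remaining probability. Emit $\alpha$ if the partner equals $\alpha$, and $0$ otherwise.

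For $\alpha\ne0$ the resulting CPDF is

$$
\begin{aligned}
P_0(\alpha|\cdot)={}&\frac1{4L}\sum_{r\in R}\sum_{\beta}\delta(e_r,\beta)\,\delta(y_{s(r,\beta)},\alpha)\\
&+\frac12\,\delta(y_1,\alpha)\Big[\Big(1-\sum_u\lambda_{u\alpha}\Big)\delta(y_2,\alpha)+\sum_u\lambda_{u\alpha}\,\delta(y_{1+D_u},\alpha)\Big].
\end{aligned} \tag{9}
$$

Normalization determines $P_0(0|\cdot)$, so $P_0$ is bilinear.

A constant track stays constant in every environment. Call a test *plain* if $y_1=0$ or the partner is $y_2$. At every step a plain test has probability at least $1/4$. Successive plain tests emit only the letter $y_1$ if initially $y_1=y_2$, and only $0$ otherwise. Thus $Q$ plain tests make a track constant. Consequently the chain (9) is almost surely absorbed in a $T$-periodic sequence.

Consider one track in a fixed environment $e$, and a letter $\alpha\neq0$. Let $\rho^+_{e\alpha}(\lambda)$ be the probability that $y=(\alpha,0,\dots,0)$ ends as the constant $\alpha$. Let $\rho^-_{e\alpha}(\lambda)$ be the probability that $y=(0,\alpha,\dots,\alpha)$ ends as the constant $0$. In both cases only the letters $0$ and $\alpha$ ever appear.

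**Lemma 2.** *One has $\rho^+_{e\alpha}(\lambda)=\lambda_{e\alpha}\phi_{e\alpha}(\lambda)$. The functions $\phi_{e\alpha}$ and $\rho^-_{e\alpha}$ are continuous and strictly positive on the whole parameter set, including $\lambda=0$.*

*Proof.* Absorption is certain for every admissible $\lambda$. Hence the absorption probabilities are ratios of polynomials in $\lambda$ whose denominator does not vanish on the parameter set. Plain tests give $\rho^-_{e\alpha}\ge4^{-Q}$.

For $\rho^+_{e\alpha}$, number the symbols of the track consecutively, with the initial $\alpha$ at time $0$. Suppose $\lambda_{e\alpha}=0$. By induction, $\alpha$ occurs only at times divisible by $D_e$. Indeed, copying preserves the time modulo $D_e$. A test can emit $\alpha$ only if two copies of $\alpha$ lie at distance $1$ or at a distance $D_u$ with $u\ne e$, and Eq. (8) excludes both.

Thus $\rho^+_{e\alpha}$ vanishes on the face $\lambda_{e\alpha}=0$. Its numerator is therefore divisible by $\lambda_{e\alpha}$, and $\phi_{e\alpha}$ is continuous.

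The additive semigroup generated by the lags $s(r,e_r)$ contains all large multiples of $D_e$. Fix $t$ such that it contains both $t-D_e$ and $t$. With probability at least $(4L)^{-t}$, copying places $\alpha$ at every element of the semigroup up to $t$. At time $t+1$, the test with partner $y_{1+D_e}$ is chosen with probability $\lambda_{e\alpha}/2$, and it emits $\alpha$. Now $y_1=y_2=\alpha$, and $Q$ plain tests complete the takeover. Hence $\phi_{e\alpha}\ge\frac12(4L)^{-t}4^{-Q}$, by continuity also where $\lambda_{e\alpha}=0$. ∎

**Rare mutations.** Let $0<\kappa<1$. Define a CPDF $P_1$ that depends on $y_1$ alone. If $y_1=0$, it emits a uniform letter. If $y_1\ne0$, it emits $0$ with probability $\kappa/m$ and repeats $y_1$ otherwise. For small $\varepsilon>0$,

$$
P_\varepsilon=(1-\varepsilon-\varepsilon^2)P_0+\varepsilon P_1+\varepsilon^2/m \tag{10}
$$

is a positive bilinear CPDF of order $N$.

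Let $\mu_\varepsilon$ be its stationary law on $\mathcal A^N$. Write its $T$-step transition matrix as $G_\varepsilon=G_0+\varepsilon G_1+O(\varepsilon^2)$. The absorbing states of $G_0$ are the periodic words, which we identify with the ring words $w$. Let $H$ be the matrix of absorption probabilities, so that $G_0H=H$. Then

$$
\mu_\varepsilon(G_\varepsilon-G_0)H=0.
$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. Every limit point $\mu$ of $\mu_\varepsilon$ satisfies $\mu G_0=\mu$ and $\mu G_1H=0$. The first equation shows that $\mu$ is supported on ring words.

To first order in $\varepsilon$, at most one mutation occurs during $T$ steps. If they start from a ring word, all other tracks stay constant during the subsequent absorption, so the mutated track has a fixed environment. Therefore $G_1H$, restricted to ring words, is the generator of the following process. At a site $j$ with environment $e=(w_{j-r})_{r\in R}$,

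$$
0\to\alpha\ \text{ at rate }\ \frac{\rho^+_{e\alpha}(\lambda)}m,\qquad
\alpha\to0\ \text{ at rate }\ \frac{\kappa\rho^-_{e\alpha}(\lambda)}m. \tag{11}
$$

If all $\lambda_{e\alpha}>0$, this process is irreducible, so $\mu_\varepsilon$ converges to its stationary law. The same argument applies along convergent sequences of parameters. The convergence is therefore uniform on compact sets of positive $\lambda$.

**Exact reproduction.** Take a closed ball $B$ centered at $\pi$ in the affine hull of $\mathcal M_L$, small enough to lie in the neighborhood given by Lemma 1. For $\pi'\in B$, let $\nu$ be the corresponding Gibbs measure. Under $\nu$, the conditional law of $w_j$ given the other sites is a function $\nu(\cdot|e)$ of the environment, the same for every $j$. Put

$$
\lambda_{e\alpha}=\kappa\,\frac{\rho^-_{e\alpha}(0)}{\phi_{e\alpha}(0)}\,\frac{\nu(\alpha|e)}{\nu(0|e)}. \tag{12}
$$

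For small $\kappa$ these parameters are admissible throughout $B$.

Multiply the rates (11) by $m/\kappa$ and let $\kappa\to0$. By Lemma 2 they converge, uniformly on $B$, to

$$
\rho^-_{e\alpha}(0)\,\frac{\nu(\alpha|e)}{\nu(0|e)}\qquad\text{and}\qquad\rho^-_{e\alpha}(0).
$$

The limiting process is irreducible and satisfies detailed balance with respect to $\nu$. Hence the stationary law of (11) converges to $\nu$, uniformly on $B$.

Let $\Phi(\pi')$ be the word law of the chain defined by Eqs. (10) and (12). It is continuous in $\pi'$. Choosing first $\kappa$ and then $\varepsilon$ small, we make $\Phi(\pi')-\pi'$ smaller than the radius of $B$ for all $\pi'\in B$. The map
$$\pi'\mapsto\pi+\pi'-\Phi(\pi')$$
then sends $B$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(\pi')=\pi$.

Finally, the probability that $a_i\ne a_{i-T}$ tends to zero with $\varepsilon$, uniformly on $B$. The source entropy is at most the entropy of $a_i$ given $a_{i-T}$, so it also tends to zero. Theorem 1 is proved. ∎

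## IV. MEMORY LENGTH

The construction uses lags that are multiples of a very large period. To prove Theorem 2, we show that every chain of low degree must use a lag divisible by many primes.

Call a nonempty shift-invariant set $\mathcal X$ of two-sided sequences *separated* if the map $x\mapsto x_{-L}^{-1}$ is injective on it. Then $|\mathcal X|\le m^L$. Let $\pi_{\mathcal X}\in\mathcal M_L$ be the word law of a uniformly chosen element of $\mathcal X$.

**Lemma 3.** *Let $\mathcal X$ be separated. If a chain of order $N$ has word law within $\eta$ of $\pi_{\mathcal X}$, and $(N+1)\eta\le m^{-L}/8$, then $P(x_0|x_{-N}^{-1})\ge7/8$ for every $x\in\mathcal X$.*

*Proof.* Call an $(L+1)$-word admissible if it occurs in $\mathcal X$. Such a word is determined by its first $L$ symbols, and also by its last $L$ symbols. At any given position, the chain produces an inadmissible word with probability at most $\eta$.

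Put $n=\max(N,L)$. The event $a_{-L}^{-1}=x_{-L}^{-1}$ has probability at least $m^{-L}-\eta$. If, in addition, all $(L+1)$-words inside $a_{-n}^{-1}$ are admissible, then $a_{-n}^{-1}=x_{-n}^{-1}$. This last event thus has probability at least $m^{-L}-(N+1)\eta\ge m^{-L}/2$.

On this event, $a_0\ne x_0$ makes $a_{-L}^0$ inadmissible. The conditional probability of $a_0\ne x_0$ is therefore at most $2\eta m^L\le1/8$. ∎

The next lemma is the only place where the degree enters. In it we index a past by its lags $r=1,\dots,N$.

**Lemma 4.** *A chain of degree $d$ admits weights $c_1,\dots,c_N\ge0$, with $\sum_r c_r\le K$, such that*

$$
P(\alpha|x)-P(\alpha|y)\ge\frac34\quad\Longrightarrow\quad\sum_{r:\,x_r\ne y_r}c_r\ge1, \tag{13}
$$

*in each of the following cases:*

*(a) $d=2$ and $K=2\cdot192^2m^7$, for all $\alpha,x,y$;*

*(b) $d$ is arbitrary and $K=6d^2$, for $\alpha=1$, $x\in\{0,1\}^N$ and $y=(0,\dots,0)$.*

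The proof is in Appendix B.

Given $K\ge1$, call a nonempty set $S\subset\mathbb Z_p$ *sparse* if

$$
|S\cap(S+r)|\le\frac{|S|}{2K}\qquad\text{for all }r\not\equiv0\pmod p. \tag{14}
$$

We regard its indicator $1_S$ as a $p$-periodic sequence.

**Lemma 5.** *Fix $m$ and $K\ge1$, let $L$ be large, and let $p$ run over the primes in $(X/2,X]$.*

*(a) For $X=m^{L/2}/20$, there are sparse sets $S_p$ and $p$-periodic sequences $x^p$ such that all shifts of the sequences $x^p$ and $x^p+1_{S_p}\pmod m$ form a separated set.*

*(b) For $X=e^{L/(20K)}$, there are sparse sets $S_p$ such that the zero sequence and all shifts of the sequences $1_{S_p}$ form a separated set.*

The proof is in Appendix C.

*Proof of Theorem 2.* Use case (a) of Lemmas 4 and 5 for $d=2$, and case (b) for $d\ge3$. Let $\pi^*=\pi_{\mathcal X}$ for the resulting separated set, and suppose that $(N+1)\eta\le m^{-L}/8$.

Fix $p$ and $j\in S_p$. In case (a), compare $x^p$ with $x^p+1_{S_p}$. In case (b), compare $1_{S_p}$ with the zero sequence. The two sequences have different letters at $j$, and by Lemma 3 the CPDF predicts each of these letters with probability at least $7/8$. Their pasts differ exactly at the lags $r$ for which $j-r\in S_p$. Thus Eq. (13) gives

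$$
\sum_{r:\,j-r\in S_p}c_r\ge1.
$$

Averaging over $j\in S_p$ and using Eq. (14), we obtain

$$
1\le\sum_{r=1}^Nc_r\frac{|S_p\cap(S_p+r)|}{|S_p|}\le\sum_{r:\,p\mid r}c_r+\frac12.
$$

Multiply by $\ln p$ and sum over $p$:

$$
\frac12\sum_{X/2<p\le X}\ln p\le\sum_{r=1}^Nc_r\ln r\le K\ln N.
$$

By the prime number theorem, $\ln N\ge X/(5K)$ for large $L$. In case (a) this is the claim with $b_m=1/(100K)$. In case (b) it gives $\ln N\ge e^{L/(120d^2)}/(30d^2)$, which exceeds $\Lambda_d$ for large $L$. ∎

## V. ENTROPY OF BILINEAR CHAIN

By Theorem 1, every stationary sequence with positive word probabilities shares the values $h_0,\dots,h_L$, and all correlation functions in the window, with some positive bilinear chain. Bilinearity alone therefore imposes no relation among these quantities when the order is unrestricted.

To see what this means for Eq. (1), take $0\le t<1$ and

$$
\pi_t(a_0^L)=m^{-L}\Big[\frac{1-t}m+t\,\delta\big((a_0+\dots+a_L)\bmod m,\;0\big)\Big]. \tag{15}
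$$

Under $\pi_t$, any $L$ of the $L+1$ symbols are independent and uniform. So $\pi_t$ is a positive element of $\mathcal M_L$, and Theorem 1 realizes it by a bilinear chain.

The correlation functions of order at most $L$ in the window do not depend on $t$. For $L\ge3$, the right-hand side of Eq. (1) equals $\log_2m$. The true $h_L$ is the entropy of the probability vector

$$
\Big(t+\frac{1-t}m,\ \frac{1-t}m,\dots,\frac{1-t}m\Big),
$$

and it takes every value in $(0,\log_2m]$.

Hence **every estimate of $h_L$ based on correlation functions of order at most $L$ in the window has worst-case error at least $\frac12\log_2m$ on positive bilinear chains.** The constant estimate $\frac12\log_2m$ achieves this error.

Nor can hypothesis (2) be replaced by weakness of the dependence inside the window. For small $t$ the chains above satisfy

$$
|P(\alpha|a_{i-L}^{i-1})-p_\alpha|\le(m-1)t\,p_\alpha,\qquad
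h_0-h_L=\frac{(m-1)t^2}{2\ln2}+O(t^3).
$$

For $L\ge3$, Eq. (1) gives zero for this difference, and so misses the entire leading correction.

These chains are strongly correlated at distance $T$. They violate condition (2), and they do not contradict Eq. (1) under that condition. They show that a justification of Eq. (1) for $L<N$ needs information about the chain outside the window.

## APPENDIX A

We prove Lemma 1. Let $\mathcal M_{L,T}$ be the convex hull of the empirical $(L+1)$-word laws of ring words of length $T$. The measures (7) form an exponential family on a finite set. After redundant parameters are removed, its mean map is a homeomorphism onto the relative interior of $\mathcal M_{L,T}$ [9, Proposition 3.2 and Theorem 3.3]. It suffices to find $T$ for which $\pi$ is interior to $\mathcal M_{L,T}$ within the affine hull of $\mathcal M_L$.

**The uniform law.** For $T\ge2L+1$, the two polytopes have the same affine hull. Indeed, suppose that $\sum_j\theta(w_j^{j+L})$ is constant, and expand $\theta$ in characters of $\mathbb Z_m^{L+1}$. On the ring, the support of a nontrivial character has a unique longest gap, the one containing the sites outside its window. So two such characters are rotations of each other only if they are translates on the line. The coefficients in each translation class must then sum to zero. Hence the mean of $\theta$ is constant on $\mathcal M_L$, as required.

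The uniform law $\pi_0$ is the average of the empirical laws of all ring words, so it is an interior point. Write
$$\pi=(1-\tau)\pi'+\tau\pi_0,\qquad \tau=m^{L+1}\pi_{\min}/2.$$
Then $\pi'\in\mathcal M_L$, and all its entries are at least $\pi_{\min}/2$. It remains to choose $T$ with $\pi'\in\mathcal M_{L,T}$.

**Cycles.** The de Bruijn graph has $V=m^L$ vertices, the $L$-words, and $mV$ edges, the $(L+1)$-words. Ring words correspond to closed walks, and elements of $\mathcal M_L$ to circulations of mass one. Subtracting cycles one at a time, as in [3], gives

$$
\pi'=\sum_\omega v_\omega\pi_\omega,\qquad v_\omega>0,
$$

with at most $mV$ terms. Here $\pi_\omega$ is uniform on the edges of a simple cycle $\omega$.

Suppose that some cycles of such a decomposition are declared *anchors*. Suppose also that each cycle $\omega$ is assigned an anchor $\omega^*$ with which it shares a vertex, anchors being assigned to themselves. Let $W_\sigma$ be the total weight assigned to the anchor $\sigma$. We claim that $\pi'\in\mathcal M_{L,T}$ provided that, for every anchor,

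$$
|\sigma|\text{ divides }T,\qquad T\ge2V^2W_\sigma/v_\sigma. \tag{A1}
$$

For a cycle $\omega$ that is not an anchor, write $T=k|\omega||\omega^*|+s$ with $0\le s<|\omega||\omega^*|\le V^2$. Then $|\omega^*|$ divides $s$. Going $k|\omega^*|$ times around $\omega$ and $s/|\omega^*|$ times around $\omega^*$ gives a closed walk of length $T$. Its empirical law $\tilde\pi_\omega$ satisfies

$$
\pi_\omega=\frac T{T-s}\,\tilde\pi_\omega-\frac s{T-s}\,\pi_{\omega^*}.
$$

Substitute these identities into the decomposition. The weight subtracted from an anchor $\sigma$ is at most $2V^2W_\sigma/T\le v_\sigma$. All coefficients remain nonnegative, and $\pi_\sigma\in\mathcal M_{L,T}$ for every anchor. This proves the claim.

There are two ways to satisfy (A1).

First, inspect the cycles in order of decreasing weight. Declare a cycle an anchor if it is vertex-disjoint from all earlier anchors, and otherwise assign it to an earlier anchor that it meets. Then $W_\sigma\le mVv_\sigma$, and the anchor lengths sum to at most $V$. Take $T$ to be $2mV^3$ times their least common multiple. This gives $T\le2m^{3L+1}g(m^L)$.

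Second, begin the decomposition by subtracting a Hamiltonian cycle, that is, a de Bruijn sequence, with weight $V\pi_{\min}/2$. Use it as the only anchor. Then $T=V\lceil4/\pi_{\min}\rceil\le2m^{3L+1}/\pi_{\min}$ works.

Both choices have $T\ge2L+1$, and we take the smaller one. ∎

## APPENDIX B

We prove Lemma 4.

**Bilinear chains.** We use Grothendieck's factorization theorem [10]. If a real matrix satisfies $|\langle u,Av\rangle|\le M$ for all sign vectors $u,v$, then there are probability measures $\mu',\mu''$ such that

$$
|\langle u,Av\rangle|\le2M\|u\|_{L^2(\mu')}\|v\|_{L^2(\mu'')}\qquad\text{for all }u,v. \tag{B1}
$$

Its use for bounded quadratic polynomials is familiar from [11].

Fix $\alpha$, and put $f=P(\alpha|\cdot)$ and $z^\beta_r=\delta(x_r,\beta)$. We can write

$$
f(x)=f(0)+\sum_{\beta,\gamma\ne0}\langle z^\beta,A^{\beta\gamma}z^\gamma\rangle,\qquad A^{\beta\gamma}_{rs}=A^{\gamma\beta}_{sr}.
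$$

The diagonals of the matrices $A^{\beta\beta}$ carry the linear terms, and the other diagonals are zero.

Let $I$ and $J$ be disjoint sets of lags. Starting from the zero word, place $\beta$ on $I$, or $\gamma$ on $J$, or both. The resulting second difference of $f$ equals $2\sum_{I\times J}A^{\beta\gamma}_{rs}$. Since $0\le f\le1$, we have $|\sum_{I\times J}A^{\beta\gamma}_{rs}|\le1$.

Averaging over a random bipartition of the lags bounds the off-diagonal sum over an arbitrary rectangle by $4$. Placing $\beta$ on $I$ alone then bounds the diagonal sum over $I$ by $5$. Thus every rectangle sum is at most $9$ in modulus, and (B1) holds for each $A^{\beta\gamma}$ with $M=36$.

Let $\mu$ be the sum of all the measures so obtained, over $\alpha,\beta,\gamma$. Its mass is at most $2m^3$. If $x$ and $y$ differ on the set $J$, changing the two arguments of each bilinear form in turn gives

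$$
|P(\alpha|x)-P(\alpha|y)|\le144m^2\sqrt{\mu(J)}.
$$

The weights $c_r=(192m^2)^2\mu(\{r\})$ satisfy Eq. (13).

**Chains of degree $d$.** This case is, up to constants, the fractional block sensitivity bound of Anshu, Ben-David and Kundu [12]. We include a proof by their method.

Let $f$ be the multilinear extension of $P(1|\cdot)$ from $\{0,1\}^N$ to $[0,1]^N$. Its degree is at most $d$, and its values lie in $[0,1]$. Call a set $J$ of lags *sensitive* if $f(1_J)-f(0)\ge3/4$.

By linear programming duality, it suffices to bound every rational fractional packing of sensitive sets by $6d^2$. Clearing denominators, we must prove the following: if a list $J_1,\dots,J_n$ of sensitive sets covers each lag at most $k^2$ times, where $k$ is a positive integer, then $n\le6d^2k^2$.

With $\mathsf T_{2k}$ the Chebyshev polynomial, define

$$
\varphi(s)=\frac12\Big[1-\mathsf T_{2k}\Big(1-s\Big(1-\cos\frac\pi{2k}\Big)\Big)\Big].
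$$

Then $\varphi(0)=0$, $\varphi(1)=1$, and $0\le\varphi\le1$ on $[0,k^2]$.

Select each member of the list independently with probability $t$, and let $n_r$ count the selected sets containing $r$. The expectation
$$F(t)=\mathbb E f(\varphi(n_1),\dots,\varphi(n_N))$$
is a polynomial of degree at most $2kd$ that maps $[0,1]$ into $[0,1]$. Markov's inequality for polynomials gives

$$
\frac{3n}4\le\sum_{j=1}^n\big[f(1_{J_j})-f(0)\big]=F'(0)\le(2kd)^2.
$$

Hence $n\le6d^2k^2$. ∎

## APPENDIX C

We prove Lemma 5. Put $\xi=1/(4K)$, and include each residue in $S_p$ independently with probability $\xi$. The bounded differences inequality [13] and a union bound show that, with probability tending to one,

$$
|S_p|\ge0.9\,\xi p,\qquad |S_p\cap(S_p+r)|\le1.1\,\xi^2p \tag{C1}
$$

for all the primes $p$ and all $r\not\equiv0\pmod p$. The failure probability is at most $X^2e^{-c\xi^4X}$, with an absolute constant $c>0$. These bounds imply sparseness.

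A *position* is a pair $(p,j)$ with $j\in\mathbb Z_p$, and its *window* consists of the $L$ preceding sites. Let $n_0=\sum_p p$ be the number of positions. For two distinct positions, join the corresponding sites of their windows. The resulting $L$ edges form a forest. This is clear for different primes. For the same prime, the edges form a proper subgraph of a $p$-cycle, because $p>L$.

**Case (b).** Expose the sites along the forest. Two given windows carry equal words with probability at most $(1-\xi)^L$. A given window carries the zero word with probability $(1-\xi)^L$. Separation therefore fails with probability at most $X^4e^{-\xi L}$. This tends to zero, since $X=e^{\xi L/5}$.

**Case (a).** Fix sets satisfying (C1), and add to $S_p$ all multiples of $L$ in $[0,p)$. Each intersection in (C1) grows by at most $2(p/L+1)$, so the sets remain sparse for large $L$. Every window now meets $S_p$. Hence $x^p$ and $x^p+1_{S_p}$ carry different words at the same position.

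Choose the letters of the $x^p$ independently and uniformly. For each pair of distinct positions, consider the bad event that one of the two words at the first position equals one of the two words at the second. By the forest property, its probability is at most $4m^{-L}$. It shares variables with at most $4Ln_0$ bad events, including itself.

The Lovász local lemma [14], which was applied to words without repeated windows in [15], shows that all bad events can be avoided if
$$e\cdot4m^{-L}\cdot4Ln_0\le1,$$
where $e$ is the base of natural logarithms. By the prime number theorem,

$$
n_0\le(1+o(1))\frac{X^2}{\ln X}=(1+o(1))\frac{m^L}{200L\ln m}.
$$

Since $16e/(200\ln2)<1$, the condition holds for large $L$. ∎

---

[1] S. S. Melnik and O. V. Usatenko, *Entropy of random symbolic high-order bilinear Markov chains*, arXiv:1709.06642.

[2] S. S. Melnik and O. V. Usatenko, *Decomposition of conditional probability for high-order symbolic Markov chains*, arXiv:1703.07764.

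[3] S. Goldstein, T. Kuna, J. L. Lebowitz, and E. R. Speer, *Translation invariant extensions of finite volume measures*, arXiv:1508.04448, Sec. 4.

[4] D. Fudenberg and L. A. Imhof, J. Econ. Theory **131**, 251 (2006).

[5] J. Bergin and B. L. Lipman, Econometrica **64**, 943 (1996).

[6] D. Cappelletti, A. Ortiz-Muñoz, D. Anderson, and E. Winfree, *Stochastic chemical reaction networks for robustly approximating arbitrary probability distributions*, arXiv:1810.02854.

[7] E. Landau, Arch. Math. Phys. (3) **5**, 92 (1903).

[8] S. S. Apostolov, Z. A. Mayzelis, O. V. Usatenko, and V. A. Yampol'skii, *High-order correlation functions of binary multi-step Markov chains*, arXiv:physics/0610081.

[9] M. J. Wainwright and M. I. Jordan, Found. Trends Mach. Learn. **1**, 1 (2008).

[10] G. Pisier, Bull. Amer. Math. Soc. **49**, 237 (2012), Sec. 2.

[11] S. Aaronson, A. Ambainis, J. Iraids, M. Kokainis, and J. Smotrovs, *Polynomials, quantum query complexity, and Grothendieck's inequality*, Proc. 31st Conference on Computational Complexity (2016).

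[12] A. Anshu, S. Ben-David, and S. Kundu, *On query-to-communication lifting for adversary bounds*, arXiv:2012.03415.

[13] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics (Cambridge University Press, 1989).

[14] N. Alon and J. H. Spencer, *The Probabilistic Method* (Wiley), Chap. 5.

[15] O. Elishco, R. Gabrys, E. Yaakobi, and M. Médard, *Repeat-free codes*, IEEE Trans. Inf. Theory **67** (2021).
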